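# A short proof that integral lifted knapsack inequalities can be recognized in quadratic time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hartvigsen and Zemel proved that one can decide in $O(n^2)$ arithmetic operations whether an inequality with nonnegative coefficients and positive right-hand side is an integral lifted facet, or an integral lifted valid inequality, of a knapsack polytope. The minimal cover need not be given. Their proof rests on the theory of sequential lifting. We give a short, self-contained proof that uses no lifting sequence. Validity and the facet property are both read from one dynamic programming table, and the facet test is justified by a single exchange argument.

*Keywords.* Knapsack polytope, minimal covers, lifting, facets, valid inequalities, dynamic programming.

## 1. Introduction

Inequalities lifted from minimal covers are among the most widely used cutting planes in 0-1 programming, and their structure has been studied since the 1970s [1,2,7]. It is natural to ask how hard they are to recognize. For unrestricted inequalities the outlook is poor: deciding validity for the knapsack polytope is co-NP-complete [4], and deciding the facet property is $D^p$-complete [3].

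Lifted inequalities with integral coefficients are tractable. Zemel [8] showed that the valid ones and the facets can be recognized in $O(ns)$ time when the minimal cover, of size $s$, is supplied. Hartvigsen and Zemel [4, Theorem 3.2] obtained an $O(n^2)$ bound when it is not.

Their argument has several layers. A preprocessing algorithm tries each distinct coefficient as a scaling factor and extracts a candidate cover. The algorithm of [8] then identifies a lifting sequence, runs Padberg's procedure [7] along it, and compares the resulting facet with the input. This depends in turn on the theorem of Balas and Zemel [2] that every integral lifted facet arises from some sequence.

In this paper we prove the same theorem from the definitions, using none of these results. Only one scaling factor is possible. After scaling, we tabulate the least weight needed to reach each value of the left-hand side. One entry of the table decides validity, and one look-up per variable decides the facet property. The reason is that an item outside the cover can occur in a lightest feasible set only if it is no heavier than the cover items that could replace it. The reverse replacement then gives a point on the face, which is what the dimension count needs.

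## 2. Preliminaries

Let $N=\{1,\dots,n\}$. For a vector $v$ and a set $X\subseteq N$, write $v(X)=\sum_{j\in X}v_j$. The knapsack polytope $P$ is the convex hull of the 0-1 solutions of

$$\sum_{j\in N}a_jx_j\le a_0, \tag{1}$$

where the data are integers with $0<a_j\le a_0<a(N)$ for $j\in N$. We call $a(X)$ the *weight* of $X$. The set $X$ is *feasible* if $a(X)\le a_0$, and is a *cover* otherwise. A cover is *minimal* if all its proper subsets are feasible.

As in [4], the inequality to be tested has the form

$$\sum_{j\in N}b_jx_j\le b_0,\qquad b_j\ge 0\ \ (j\in N),\quad b_0>0, \tag{2}$$

and an addition or comparison takes constant time. The inequality is *valid* if it holds on $P$. It is a *facet* if, in addition, it holds with equality at $n$ affinely independent points of $P$.

We say that (2) is an *integral lifting* of a minimal cover $S$ if some positive multiple of it reads

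$$\sum_{j\in N}c_jx_j\le r, \tag{3}$$

where all $c_j$ are integers, $c_j=1$ for $j\in S$, and $r=|S|-1$. Validity is not part of this definition. In the notation of [4], VLI is the class of valid inequalities that are integral liftings of some minimal cover, and FLI is the class of facets in VLI.

For any inequality (3) with integers $c_j\ge0$ and $r\ge1$, we call $c(X)$ the *value* of $X$. A set is *tight* if it is feasible and has value $r$. Our table is

$$w(t)=\min\{a(X): X\subseteq N,\ c(X)\ge t\},\qquad t=0,\dots,r+1,$$

with $\min\emptyset=\infty$. Let $w_k$ be the same function for subsets of $\{1,\dots,k\}$. Then $w_0(0)=0$ and $w_0(t)=\infty$ for $t>0$. Distinguishing whether item $k$ is used gives

$$w_k(t)=\min\bigl\{w_{k-1}(t),\ a_k+w_{k-1}(\max\{t-c_k,0\})\bigr\}. \tag{4}$$

Hence $w=w_n$ can be computed in $O(nr)$ time.

Several ingredients below come from earlier work. Recursion (4) is the standard knapsack recursion indexed by value, and dynamic programming of this kind is also the tool of [8]. Choosing the lightest items of coefficient 1 as the cover is an idea from [4]. Comparing an item with groups of cover items goes back to the coefficient bounds of [1,2]. Integral lifted facets have also been characterized by a maximality condition on their coefficients [2,6] (see [5, Theorem 2]), and our facet test is a condition of that kind. What we contribute is its expression through the single table $w$, and its direct proof.

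## 3. Recognizing integral lifted facets and valid inequalities

We first show what the table determines.

**Lemma 3.1.** *Consider an inequality* (3) *with integers $c_j\ge 0$ and $r\ge1$.*

(i) *It is valid iff $w(r+1)>a_0$.*

(ii) *Suppose it is valid, and that $c_j=1$ on some minimal cover $S$ with $|S|=r+1$. Then it is a facet iff*

$$a_j+w(r-c_j)\le a_0\qquad\text{for all } j\in N. \tag{5}$$

**Proof.** Part (i) says that no feasible set has value $r+1$ or more, which is the definition of validity.

In part (ii), singletons are feasible, so $c_j\le r$ and (5) is well defined. The points of $P$ at which (3) holds with equality are the convex combinations of incidence vectors of tight sets. Since $r\ne0$, such points are affinely independent iff they are linearly independent. Thus (3) is a facet iff $\alpha=0$ is the only solution in $\mathbb R^n$ of

$$\alpha(Z)=0\qquad\text{for all tight sets } Z. \tag{6}$$

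Suppose (3) is a facet. Every $j$ lies in some tight set $Z$, since otherwise the $j$th unit vector solves (6). The set $Z\setminus\{j\}$ has value $r-c_j$, so $a_j+w(r-c_j)\le a(Z)\le a_0$.

Conversely, assume (5) and let $\alpha$ solve (6). For each $i\in S$ the set $S\setminus\{i\}$ is tight, so $\alpha_i=\alpha(S)$. Summing over $i\in S$ gives $r\,\alpha(S)=0$. Hence $\alpha$ vanishes on $S$.

Now fix $j\in N$, and let $X$ be a set attaining the minimum $w(r-c_j)$. By (5), $X\cup\{j\}$ is feasible. Its value is at least $r$ unless $j\in X$.

We claim that $\alpha$ vanishes on $X$. Let $k\in X\setminus S$. Since $X$ is feasible, validity gives $|X\cap S|+c_k\le c(X)\le r$. We can therefore choose a set $Y\subseteq S\setminus X$ with $|Y|=c_k$, and then a set $R$ with $Y\subseteq R\subseteq S$ and $|R|=r$. Replacing $k$ by $Y$ in $X$ preserves the value, so the minimality of $a(X)$ gives

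$$a_k\le a(Y).$$

Now make the reverse replacement in $R$. The set $(R\setminus Y)\cup\{k\}$ has value $r$ and weight at most $a(R)\le a_0$, so it is tight. All its elements other than $k$ lie in $S$, and (6) gives $\alpha_k=0$. This proves the claim.

If $j\in X$, the claim gives $\alpha_j=0$. Otherwise $X\cup\{j\}$ is feasible with value at least $r$, hence tight by validity, and $\alpha_j=-\alpha(X)=0$. As $j$ was arbitrary, $\alpha=0$. □

It remains to find the scaling and the cover.

**Theorem 3.2** (Hartvigsen and Zemel [4]). *Given* (1) *and* (2), *the following questions can be answered with $O(n^2)$ additions and comparisons:*

- *Is* (2) *in* VLI?
- *Is* (2) *in* FLI?

**Proof.** The algorithm has four steps. A rejection in Steps 1–3 answers both questions negatively.

*Step 1: scaling.* In an integral lifting (3), the least positive coefficient is 1. So the only possible scaling is division by the least positive $b_j$, $j\in N$, which we call $d$. Reject if there is none. Reject also unless

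$$r=b_0/d\in\{1,\dots,n-1\}\qquad\text{and}\qquad c_j=b_j/d\in\{0,\dots,r\}\quad (j\in N).$$

These conditions are necessary because a cover has between 2 and $n$ elements and singletons are feasible. They are checked, and $r$ and the $c_j$ are found, by comparing $b_0,\dots,b_n$ with $0,d,2d,\dots,(n-1)d$.

*Step 2: validity.* Compute $w$ by (4), and reject unless $w(r+1)>a_0$. By Lemma 3.1(i), this tests validity.

*Step 3: the cover.* We need a minimal cover consisting of $r+1$ items of coefficient 1. Reject if there are fewer such items. By validity, any $r+1$ of them form a cover. This cover is minimal iff its $r$ heaviest items have total weight at most $a_0$, and that total is smallest for the set $S$ of the $r+1$ lightest items of coefficient 1. So it suffices to test $S$. Reject if it fails. Otherwise (2) is in VLI.

*Step 4: the facet test.* By Lemma 3.1(ii), (2) is in FLI iff (5) holds.

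Since $r<n$, each step takes $O(n^2)$ operations. □

If a minimal cover $S$ of size $s$ is prescribed, Steps 1 and 3 reduce to checking that $b_0=(s-1)d$, that each $b_j$ is one of $0,d,\dots,(s-1)d$, and that $b_j=d$ on $S$. The same algorithm then gives the $O(ns)$ recognition bound of [8].

## 4. The role of integrality

Integrality keeps the table short. It is also used in the exchange, where an item $k$ is replaced by exactly $c_k$ items of the cover, and this second use cannot be dropped. Take the knapsack inequality $x_1+x_2+2x_3+2x_4\le2$. The inequality

$$\tfrac12x_1+\tfrac12x_2+x_3+x_4\le1$$

is valid, and it is a nonintegral lifting of the minimal cover $\{3,4\}$. Its tight sets are $\{1,2\}$, $\{3\}$ and $\{4\}$. Every item lies in one of them, so (5) holds when $w$ is defined for real arguments by the same formula. But there are only three tight sets in dimension four, so the inequality is not a facet. For the complexity of the nonintegral case, which we do not treat here, see [3,4].

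## References

[1] E. Balas, Facets of the knapsack polytope, Math. Programming 8 (1975) 146–164.

[2] E. Balas and E. Zemel, Facets of the knapsack polytope from minimal covers, SIAM J. Appl. Math. 34 (1978) 119–148.

[3] R. Chen and H. Zhu, The complexity of recognizing facets for the knapsack polytope, Math. Oper. Res., doi:10.1287/moor.2024.0481; arXiv:2211.03311.

[4] D. Hartvigsen and E. Zemel, The complexity of lifted inequalities for the knapsack problem, Discrete Appl. Math. 39 (1992) 113–123.

[5] C. Hojny and C. Roy, Computational aspects of lifted cover inequalities for knapsacks with few different weights, arXiv:2412.14919 (2024).

[6] G.L. Nemhauser and P.H. Vance, Lifted cover facets of the 0-1 knapsack polytope with GUB constraints, Oper. Res. Lett. 16 (1994) 255–263.

[7] M.W. Padberg, A note on zero-one programming, Oper. Res. 23 (1975) 833–837.

[8] E. Zemel, Easily computable facets of the knapsack polytope, Math. Oper. Res. 14 (1989) 760–764.
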